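# The Price of Matching the Restricted Estimator Under Inequality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shrinking towards inequality constraints, instead of imposing them, gives protection when they fail but sacrifices accuracy when they hold. We determine how far this sacrifice can be avoided, in the Gaussian limit experiment for an efficient estimator under inverse-covariance loss. No nontrivial weighted average of the restricted and unrestricted estimators avoids it. For linearly independent inequality constraints we construct an explicit estimator that has strictly smaller risk than the restricted estimator at every parameter value, and whose risk exceeds that of the unrestricted estimator by at most $12\log\kappa+K$. Here $\kappa$ is the condition number of the correlation matrix of the estimated constraints, and $K$ is an absolute constant. The excess cannot be zero, and $\log\kappa$ is its correct worst-case order. For a general closed convex cone in fixed dimension, the least excess compatible with matching the restricted estimator on the cone is $(2+o(1))\log\chi$ as $\chi\to\infty$, where $\chi$ measures how closely the cone imitates a system of equalities. It is finite exactly when the cone has an interior point.

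## 1 Introduction

A researcher who doubts a sign or shape restriction has two benchmarks. The restricted estimator is accurate if the restriction holds, but its risk is unbounded otherwise. The unrestricted estimator has constant risk. Bakhitov (2020) averages the two with a data-dependent weight. His Inequality Constrained Shrinkage Estimator (ICSE) is designed to improve on the unrestricted benchmark. In his simulations it loses to the restricted one when the constraints are true.

We ask whether that loss can be removed. The *price* of a set of constraints is the least worst-case excess risk, over the unrestricted estimator, among estimators that are no worse than the restricted estimator whenever the constraints hold. We work in the Gaussian limit experiment, with an efficient estimator and inverse-covariance loss. For equality constraints the price is infinite. It is also infinite for inequality constraints if only weighted averages are allowed.

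Our first result is that the price becomes small once the averaging form is dropped. For linearly independent inequalities, an explicit estimator beats the restricted estimator at every parameter value, whether or not the constraints hold, and has excess risk at most $12\log\kappa+K$. The number of constraints enters only through the condition number $\kappa$. For any number of sign restrictions on uncorrelated estimates, the price is therefore bounded by one absolute constant.

Our second result gives the leading term of the price for every closed convex cone, with remainder constants that depend on the dimension. The price is asymptotically $2\log\chi$, where $\chi$ is the largest ratio of radius to thickness among the flat pieces of the cone. For a fixed number $p\ge2$ of independent inequalities, the worst price at condition number $\kappa$ is consequently $(1+o(1))\log\kappa$. We also show that independent inequalities always have price at least $1/20$, so no estimator dominates both benchmarks.

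The tradeoff between efficiency under a restriction and maximum risk goes back to Hodges and Lehmann (1952) and Bickel (1983, 1984). Armstrong, Kline and Sun (2024) develop it in econometrics. For a scalar mean, Bickel (1983) shows that a small risk $\eta$ at a point costs a maximum risk of about $2\log(1/\eta)$; see also Brown and Low (1996). That is the source of the infinite price for equalities and of our factor 2.

Bock (1982) and Kuriki and Takemura (2000) dominate the unrestricted estimator by shrinking towards polyhedra and other convex sets. Hansen (2016) treats equality constraints in parametric models. These estimators are weighted averages, and the first stage of our construction is Bock's estimator with a larger threshold. Marchand and Nicoleris (2018) study an uncertain lower bound, and Fang and Guntuboyina (2017) study the restricted estimator under misspecification. Freyberger and Kappenberg (2026) optimize the projection metric when the inequalities are maintained.

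Another literature improves on the restricted estimator assuming that the constraints are true. Its inadmissibility follows from its lack of smoothness (Sacks, 1963; Brown, 1971). Chang (1982) and Sengupta and Sen (1991) give Stein-type improvements on cones. Shao and Strawderman (1996) improve on the restricted estimator of a positive mean by a local perturbation, and our correction term follows their idea. These results give no bounded-risk guarantee off the constraint set. What we add is a quantitative account of the available improvement along the whole boundary, and of the protection it can buy.

Section 2 sets up the problem and Section 3 constructs the estimator. Section 4 bounds its risk. Section 5 gives the lower bounds and the sharp price, and Section 6 concludes. Proofs are in the Appendix.

We write $|\cdot|$ for the Euclidean norm, $B(x,r)$ for a closed ball, $\varphi$ for the $\mathcal N(0,\mathcal I_m)$ density, $\Phi$ for the standard normal distribution function, and $(x)_+=\max\{x,0\}$.

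## 2 Model

We observe $X\sim\mathcal N(\theta,\mathcal I_m)$ with $\theta\in\mathbb R^m$. An estimator $\delta$ has risk $\rho(\theta,\delta)=\mathbb E_\theta|\delta(X)-\theta|^2$. Theory suggests that $\theta$ lies in a closed convex cone $C\ne\mathbb R^m$. The unrestricted estimator $X$ has risk $m$. The restricted estimator is the projection $\Pi X$ onto $C$. Put
$$v(x)=x-\Pi x,\qquad d(x)=|v(x)|.$$
The price of $C$ is
$$\Gamma(C)=\inf\Big\{\sup_{\theta\in\mathbb R^m}\rho(\theta,\delta)-m\ :\ \rho(\theta,\delta)\le\rho(\theta,\Pi)\text{ for all }\theta\in C\Big\}.\tag{1}$$

The explicit construction uses the following condition.

**Assumption 1.** $C=\{\theta:a_j'\theta\ge0,\ j=1,\dots,p\}$, where $p\ge1$ and $a_1,\dots,a_p$ are linearly independent unit vectors.

Let $\lambda\le1\le\Lambda$ be the extreme eigenvalues of $G=(a_i'a_j)$, and let $\kappa=\Lambda/\lambda$.

### 2.1 Flatness

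The *flatness* $\chi(C)$ is the supremum of $L/w$ over all $L,w>0$ for which there are an affine subspace $V\ne\mathbb R^m$ and a point $o\in V$ with
$$V\cap B(o,L)\subset C,\qquad C\cap B(o,L)\subset V+B(0,w).\tag{2}$$
On $B(o,L)$, the cone then agrees up to $w$ with the equality constraints that define $V$.

Taking $V$ to be a point gives $\chi\ge1$. If $C$ has empty interior, taking $V$ to be its span gives $\chi=\infty$. If $C\supset B(e,\omega)$ with $|e|=1$, then $C\cap B(o,L)$ contains $B(o+Le/2,L\omega/2)$, so $\chi\le2/\omega$. Under Assumption 1, the shortest solution of $a_j'x=1$, $j\le p$, has length at most $\sqrt{p/\lambda}$. Hence
$$\chi(C)\le2\sqrt{p\kappa}.\tag{3}$$

### 2.2 Local asymptotic framework

In Bakhitov (2020) the constraints are $r(\cdot)\ge0$, their Jacobian $R$ has full row rank, and $r(\theta_0)=n^{-1/2}Rh$. The unrestricted extremum estimator satisfies $n^{1/2}(\hat\theta_n-\theta_0)\to_dZ\sim\mathcal N(0,\Omega)$. Suppose that the curvature of the criterion and the loss matrix both equal $\Omega^{-1}$. This covers correctly specified maximum likelihood and efficient GMM under the invariant loss.

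The limit problem is then the one above, with
$$X=\Omega^{-1/2}(Z+h),\qquad\theta=\Omega^{-1/2}h,\qquad C=\{\theta:R\Omega^{1/2}\theta\ge0\}.$$
Assumption 1 holds, and $G$ is the correlation matrix corresponding to $R\Omega R'$.

## 3 Estimation

Assumption 1 is in force in this section. Let $k(x)$ be the number of indices $j$ with $a_j'\Pi x=0$. Set $t=12\log\kappa+K_0$, where $K_0$ is a sufficiently large absolute constant. The first stage is a weighted average:
$$\delta^0(x)=\Pi x+\Big(1-\frac{2k(x)+t}{d(x)^2}\Big)_+v(x).\tag{4}$$
It has bounded risk but is slightly worse than $\Pi$ on $C$. The second stage recovers the difference at the kinks of $\Pi$.

**Lemma 1.** *Every line parallel to $a_j$ contains a unique point $z$ such that $f(s)=a_j'\Pi(z+sa_j)$ satisfies $f(s)=0$ for $s\le0$ and $\lambda s\le f(s)\le s$ for $s\ge0$.*

Fix such a line and define
$$F(s)=\int_0^sf,\qquad D=1+d(z),\qquad l=\frac1{3D},\qquad I=[-3l,3l],\qquad J_i=[il,(i+1)l).$$
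Let $\mu_i=l^{-1}\int_{J_i}(e^F-1)$. Define $c_{-3},\dots,c_1$ by the polynomial identity
$$\sum_{i=-3}^1c_ix^{i+3}=(x-1)^2\,(x+1-\mu_1/\mu_0)^2,\tag{5}$$
and put
$$q=\mathbf 1_I+\frac{\int_Ie^F}{l\mu_1}\sum_{i=-3}^1c_i\mathbf 1_{J_i},\qquad\beta(s)=-e^{-F(s)}\int_{-\infty}^sq\,e^F.$$

**Lemma 2.** *The function $\beta$ vanishes outside $I$, and $|\beta|\le\bar\beta:=13000\,D\lambda^{-2}$. For every real $\vartheta$,*
$$\int\beta(s)\,(f(s)-\vartheta)\,e^{\vartheta s}\,ds\le-\int_Ie^{\vartheta s}\,ds.\tag{6}$$

Inequality (6) supplies a perturbation that lowers risk to first order at all parameter values at once. On each line parallel to $a_j$, set
$$\gamma_j(z+sa_j)=\eta\,\beta(s)\exp\big(s\,a_j'z+s^2/2\big),\qquad\eta=\frac1{9\Lambda D^2\bar\beta^2}.$$
Our estimator is
$$\delta^*(x)=\delta^0(x)+\sum_{j=1}^p\gamma_j(x)\,a_j.\tag{7}$$

## 4 Asymptotic Risk

**Theorem 1.** *There are absolute constants $K_0$ and $K$ such that, under Assumption 1, for every $\theta\in\mathbb R^m$,*
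$$\rho(\theta,\delta^*)<\rho(\theta,\Pi)\qquad\text{and}\qquad\rho(\theta,\delta^*)\le m+12\log\kappa+K.$$
*In particular, $\Gamma(C)\le12\log\kappa+K$.*

**Example 1.** For the nonnegative orthant, $\kappa=1$, so $\delta^*$ dominates the restricted estimator and has risk at most $m+K$. For $\theta_1\le\dots\le\theta_m$, the eigenvalues of $G$ are $1-\cos(\pi i/m)$, $0<i<m$, so $\kappa\le m^2$. Thus $\delta^*$ beats isotonic regression at every mean vector, monotone or not, and has risk at most $m+24\log m+K$.

**Remark 1.** No tuning constant depends on the unknown local parameter. In Section 2.2, let $x_n$ be the shortest solution of $\hat R_n\hat\Omega_n^{1/2}x_n=n^{1/2}r(\hat\theta_n)$, with $\hat R_n$ and $\hat\Omega_n$ consistent. Compute $\delta^*$ from the estimated normals, and report
$$\hat\theta_n+n^{-1/2}\hat\Omega_n^{1/2}\big(\delta^*(x_n)-x_n\big).$$
The difference $\delta^*(x)-x$ depends on $x$ only through $(a_j'x)_{j\le p}$. It is jointly continuous in $x$ and the normals, except at a null set of $x$. By the continuous mapping theorem, the reported estimator has trimmed asymptotic risk $\rho(\theta,\delta^*)$ at each local parameter.

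## 5 Lower Bounds and the Sharp Price

Theorem 1 cannot be achieved by a weighted average, and its excess cannot be reduced to zero.

**Proposition 1.** *(a) Let $\delta=w(X)X+(1-w(X))\Pi X$, where $w$ is any measurable real function. If $\rho(0,\delta)\le\rho(0,\Pi)$, then $\delta=\Pi$ almost everywhere, so its risk is unbounded.*

*(b) Under Assumption 1, $\Gamma(C)\ge1/20$.*

Part (a) covers the ICSE, Bock's estimator and pretest estimators. The next theorem concerns all estimators and does not need Assumption 1.

**Theorem 2.** *For every $m\ge1$ and $\varepsilon\in(0,1)$ there is a constant $K(m,\varepsilon)$ such that every closed convex cone $C\ne\mathbb R^m$ satisfies*
$$(2-\varepsilon)\log\chi(C)-K(m,\varepsilon)\ \le\ \Gamma(C)\ \le\ (2+\varepsilon)\log\chi(C)+K(m,\varepsilon).$$
*In particular, $\Gamma(C)<\infty$ if and only if $C$ has an interior point.*

To see where $\chi$ comes from, consider a flat piece as in (2). The restricted estimator can be improved there by order $w^2$ across the piece and by order $L^{-2}$ along it. A cone contains all dilations of the piece, and the least favorable one has $wL=1$. The available improvement is then of order $1/\chi$, which buys a maximum risk of about $2\log\chi$.

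**Corollary 1.** *Fix $m\ge p\ge2$. The supremum of $\Gamma(C)$ over cones satisfying Assumption 1 with condition number at most $\kappa$ is $(1+o(1))\log\kappa$ as $\kappa\to\infty$.*

**Example 2.** Consider a Slutsky matrix in the Gaussian model. Within the space of symmetric matrices, the negative semidefinite cone has an interior point, so its price is finite. If symmetry is itself one of the doubted restrictions, the price is infinite. It is also infinite for the mixed equality and inequality constraints in Bakhitov's simulation design.

## 6 Conclusion

With efficient estimation and invariant loss, inequality constraints can be relaxed at no loss of accuracy relative to imposing them, while keeping the risk bounded. This requires more than averaging. Its worst-case price is logarithmic in how closely the inequalities imitate equalities.

We have not optimized the constants. Those in our proof are large, so (7) shows what is attainable and would need numerical tuning for practical use. The best coefficient of $\log\kappa$ that is uniform in the dimension lies between 1 and 12, and we have not determined it. Other loss matrices and inefficient criteria are not covered.

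## Appendix A. Lemmas and Proofs

We use four published facts.

- **(F1)** Let $Y\sim\mathcal N(s,1)$, where $s$ has density $l^{-1}\cos^2(\pi s/2l)$ on $[-l,l]$, or a translate of it. Every randomized estimator of $s$ has Bayes risk at least $1-\pi^2/l^2$. This is the van Trees inequality (Gill and Levit, 1995) with the prior of Bickel (1981).
- **(F2)** Every convex body $Q\subset\mathbb R^m$ satisfies, after a translation, $E\subset Q\subset mE$ for a centered ellipsoid $E$ (John, 1948).
- **(F3)** If $g$ is $C^1$ with average $\bar g$ on a convex body $Q$, then $\int_Q(g-\bar g)^2\le\pi^{-2}\operatorname{diam}(Q)^2\int_Q|\nabla g|^2$ (Payne and Weinberger, 1960; Bebendorf, 2003).
- **(F4)** A nonnegative random variable $Y$ with a log-concave density satisfies $\mathbb EY^2\le2(\mathbb EY)^2$ (Karlin, Proschan and Barlow, 1961).

The letters $c$ and $K$ denote positive constants that may change from line to line. They are absolute in A.3, and depend only on $(m,\varepsilon)$ in A.5 and A.6.

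Under Assumption 1, define for $S\subset\{1,\dots,p\}$
$$\mathcal F_S=\{y:a_j'y=0\ (j\in S),\ a_j'y>0\ (j\notin S)\},\qquad N_S=\Big\{-\sum_{j\in S}b_ja_j:b_j>0\Big\},$$
with $N_\emptyset=\{0\}$. By the Kuhn–Tucker conditions, the cells $\mathcal F_S+N_S$ are disjoint and cover $\mathbb R^m$ up to a null set. For $y\in\mathcal F_S$ and $v\in N_S$ we have $y\perp v$, $\Pi(y+v)=y$ and $k(y+v)=|S|$. Integrals over these sets use Lebesgue measure of the appropriate dimension, which is counting measure in dimension zero.

### A.1 Proof of Lemma 1

Let $\Pi_j$ be the projection onto the cone obtained by deleting constraint $j$. It is continuous and piecewise linear. Each piece is the orthogonal projection onto $\{a_i:i\in S\}^\perp$ for some $S\not\ni j$. Hence $s\mapsto a_j'\Pi_j(x+sa_j)$ is continuous and piecewise affine, with slopes
$$\operatorname{dist}\big(a_j,\operatorname{span}\{a_i:i\in S\}\big)^2\in[\lambda,1].\tag{A.1}$$
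It therefore has a unique zero, which defines $z$.

If $a_j'\Pi_jx\ge0$, then $\Pi x=\Pi_jx$. If $a_j'\Pi x>0$, then $\Pi x$ is a local, hence global, minimizer of the distance over the larger cone, and again $\Pi x=\Pi_jx$. Thus $a_j'\Pi x=(a_j'\Pi_jx)_+$, which proves the lemma. ∎

### A.2 Proof of Lemma 2

We have $F=0$ on $(-\infty,0]$ and $\lambda s^2/2\le F(s)\le s^2/2$ for $s\ge0$. Since $l\le1/3$,
$$\mu_i=0\quad(i<0),\qquad\lambda l^2/6\le\mu_0\le\mu_1\le3l^2,\qquad\int_Ie^F\le10l.$$
From (5), $c_1=1$, $c_0=-2\mu_1/\mu_0$, $\sum c_i=0$ and $\sum|c_i|=4\mu_1^2/\mu_0^2$. It follows that
$$\sum_ic_i\int_{J_i}e^F=l(c_0\mu_0+c_1\mu_1)=-l\mu_1.$$
So $\int qe^F=0$, and $\beta$ vanishes outside $I$. As $F$ is nondecreasing,
$$|\beta|\le\int|q|\le6l+40\,l\mu_1/\mu_0^2\le2+12960\,D\lambda^{-2}\le\bar\beta.$$

Finally, $\beta'+f\beta=-q$ almost everywhere. Integration by parts shows that the left side of (6) equals $-\int qe^{\vartheta s}ds$. With $x=e^{\vartheta l}$,
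$$\sum_ic_i\int_{J_i}e^{\vartheta s}ds=\Big(\sum_ic_ix^i\Big)\int_0^le^{\vartheta s}ds\ge0,$$
because (5) is a square. This gives (6). ∎

### A.3 Proof of Theorem 1

On the cell $S\ne\emptyset$, write $k=|S|$, $v=ru$ with $|u|=1$, $\tau=2k+t$ and $\psi=(r-\tau/r)_+$. Then $\delta^0=\Pi+\psi u$. On $C$, set $\psi=0$. The density factors on each cell:
$$\varphi(y+v-\theta)=\varphi(y-\theta)\,e^{v'\theta-|v|^2/2}.\tag{A.2}$$
Put $M_S=\int_{\mathcal F_S}\varphi(y-\theta)\,dy>0$. Given the cell, $y$ and $u$, the radius $r$ has density proportional to
$$r^{k-1}e^{\alpha r-r^2/2},\qquad\alpha=u'\theta.\tag{A.3}$$

**Step 1: the gain from the correction.** Let $\gamma=\sum_j\gamma_ja_j$, so that $|\gamma|^2\le\Lambda\sum_j\gamma_j^2$. Since $\psi\le\min(\psi,1)\max(1,d)$,
$$2\psi|\gamma|\le\tfrac12\min(\psi^2,1)+2\max(1,d)^2|\gamma|^2.$$
Therefore
$$|\delta^*-\theta|^2\le|\delta^0-\theta|^2+\tfrac12\min(\psi^2,1)+\sum_j\Big[2\gamma_j\,a_j'(\Pi X-\theta)+3\Lambda\max(1,d)^2\gamma_j^2\Big].$$

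Integrate the $j$th bracket against $\varphi(x-\theta)$ along a line $x=z+sa_j$. With $\vartheta=a_j'\theta$,
$$\varphi(x-\theta)=\varphi(z-\theta)\exp\big(\vartheta s-s\,a_j'z-s^2/2\big).$$
Because $a_j'\Pi z=0$, we have $|a_j'z|\le d(z)$. For $s\in I$ this gives $s\,a_j'z+s^2/2\le1$, and also $\max(1,d(x))\le D$. By Lemma 2, the line integral is at most
$$\big(-2\eta+3e\Lambda D^2\bar\beta^2\eta^2\big)\varphi(z-\theta)\int_Ie^{\vartheta s}ds\ \le\ -c\,\lambda^4\Lambda^{-1}(1+d(z))^{-5}\varphi(z-\theta).$$
Here we used $3e<9$ and $\int_Ie^{\vartheta s}ds\ge2/D$.

Now integrate over the lines. The points $z$ are the zeros of $a_j'\Pi_j$. They include the disjoint flat pieces $\mathcal F_S+N_{S\setminus j}$ for $S\ni j$. By (A.1), projecting such a piece onto $a_j^\perp$ multiplies its surface measure by at least $\sqrt\lambda$. Using (A.2) and $\lambda^{9/2}/\Lambda\ge\kappa^{-9/2}$, we obtain
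$$\rho(\theta,\delta^*)\le\rho(\theta,\delta^0)+\tfrac12\mathbb E_\theta\min(\psi^2,1)-c\,\kappa^{-9/2}\sum_{S\ne\emptyset}M_S\mathcal B_S,\tag{A.4}$$
where
$$\mathcal B_S=\sum_{j\in S}\int_{N_{S\setminus j}}(1+|v|)^{-5}e^{v'\theta-|v|^2/2}\,dv>0.$$

**Step 2: the maximum risk.** Write $\delta^0=X-\omega(r)u$ with $\omega(r)=\min(r,\tau/r)$. Its loss exceeds that of $X$ by $\omega^2-2\omega\cdot(r-\alpha)$. Integrate by parts against (A.3). As $\omega(0)=0$, this difference has the same conditional mean as
$$\omega^2-2\omega'-\frac{2(k-1)\omega}r=\begin{cases}r^2-2k,&r^2<\tau,\\ \tau(\tau-2k+4)/r^2,&r^2>\tau.\end{cases}$$
Both expressions are at most $t+4$. By (A.4), $\rho(\theta,\delta^*)\le m+t+5$.

**Step 3: the cost along one ray.** Let $U_S$ be the set of unit vectors in $N_S$. Since $u\perp\Pi X$,
$$\rho(\theta,\delta^0)+\tfrac12\mathbb E_\theta\psi^2-\rho(\theta,\Pi)=\sum_{S\ne\emptyset}M_S\mathcal C_S,\qquad\mathcal C_S=\int_{U_S}Q_k(u'\theta)\,du,\tag{A.5}$$
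where
$$Q_k(\alpha)=\int_0^\infty\big(\tfrac32\psi^2-2\alpha\psi\big)r^{k-1}e^{\alpha r-r^2/2}dr.$$
Put $H(\alpha)=\exp\big(\sqrt{k-1}\,\min(\alpha,0)\big)$. We claim that for every real $\alpha$,
$$Q_k(\alpha)\le6\sqrt k\,H(\alpha)\int_{\sqrt\tau}^\infty r^{k+1}e^{6r-r^2/2}dr.\tag{A.6}$$

For $0\le\alpha\le6$ this follows from $\psi\le r$. For $\alpha<0$ and $r\ge\sqrt\tau\ge\sqrt k$, combine
$$\tfrac32\psi^2-2\alpha\psi\le2(1+|\alpha|)r^2,\qquad e^{\alpha r}\le H(\alpha)e^{-|\alpha|/(2\sqrt k)},\qquad(1+|\alpha|)e^{-|\alpha|/(2\sqrt k)}\le3\sqrt k.$$

For $\alpha\ge6$ we show that $Q_k(\alpha)\le0$. Let $m_1$ and $m_2$ be the first two moments of $\psi$ under (A.3), conditioned on $r>\sqrt\tau$. On that event $\psi\le r-(k-1)/r$ and $\psi'\le2$. Integration by parts therefore gives $m_2\le\alpha m_1+2$. Also $r-\sqrt\tau\le\psi\le2(r-\sqrt\tau)$, so (F4) gives $m_2\le8m_1^2$. The first bound yields $\frac32m_2\le2\alpha m_1$ when $m_1\ge1$, and the second yields it when $m_1\le1$. This proves (A.6).

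**Step 4: comparing a normal cone with its boundary.** Let $\varsigma_k$ be the surface area of the unit sphere in $\mathbb R^k$. For $k\ge2$,
$$\bar H:=\frac1{\varsigma_k}\int_{U_S}H(u'\theta)\,du\ \le\ \frac1{\varsigma_{k-1}}\sum_{j\in S}\int_{U_{S\setminus j}}H(u'\theta)\,du.\tag{A.7}$$

We prove this by Crofton's averaging argument. Draw a uniformly random great circle in the unit sphere of $\operatorname{span}N_S$. It meets $U_S$ in the empty set or in an arc of length less than $\pi$. Almost surely the endpoints $u_1,u_2$ of the arc lie in $\bigcup_jU_{S\setminus j}$.

Each point of the arc is $u=b_1u_1+b_2u_2$ with $b_i\ge0$ and $b_1+b_2\ge1$. If both $u_i'\theta$ are negative, then $u'\theta\le\max_iu_i'\theta$. Otherwise $\max_iH(u_i'\theta)=1$. In either case $H(u'\theta)\le\max_iH(u_i'\theta)$. So the average of $H\mathbf 1_{U_S}$ over the circle is at most $\frac12\sum_iH(u_i'\theta)$. The circle meets $\operatorname{span}N_{S\setminus j}$ in a uniformly distributed antipodal pair. Taking expectations gives (A.7).

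**Step 5: the gain exceeds the cost.** Let $Y$ be chi-square with $k$ degrees of freedom. By (A.6),
$$\mathcal C_S\le6\sqrt k\,(2\pi)^{k/2}\,\bar H\;\mathbb E\big[Ye^{6\sqrt Y}\mathbf 1\{Y>\tau\}\big].$$
In $\mathcal B_S$, retain only $|v|\le\sqrt{k-1}$, where $e^{v'\theta}\ge H(u'\theta)$. A chi-square variable is below its mean with probability at least $1/2$, so (A.7) gives
$$\mathcal B_S\ge\tfrac12(2\sqrt k)^{-5}(2\pi)^{(k-1)/2}\,\bar H.$$
This also holds for $k=1$, where $\mathcal B_S=1$ and $\bar H=1/2$.

Next, $Ye^{6\sqrt Y}\mathbf 1\{Y>\tau\}\le Ke^{0.38Y-3\tau/8}$ and $\mathbb Ee^{0.38Y}=0.24^{-k/2}\le e^{0.72k}$. Hence
$$\mathcal C_S\le Kk^3e^{-0.03k}e^{-3t/8}\,\mathcal B_S\le Ke^{-3K_0/8}\kappa^{-9/2}\,\mathcal B_S.$$
Choose $K_0$ so that $Ke^{-3K_0/8}$ is smaller than the constant $c$ in (A.4). Then (A.4) and (A.5) give $\rho(\theta,\delta^*)<\rho(\theta,\Pi)$. ∎

### A.4 Proof of Proposition 1

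(a) For a cone, $\Pi X\perp v(X)$. So $\rho(0,\delta)=\rho(0,\Pi)+\mathbb E_0[w^2d^2]$, and the hypothesis forces $wv=0$ almost everywhere. Moreover $\rho(\theta,\Pi)\ge d(\theta)^2$, which is unbounded.

(b) Let $\delta$ satisfy the constraint in (1) and have risk at most $m+t$. Choose coordinates in which $a_1$ is the last basis vector, and fix $y\in\mathcal F_{\{1\}}$. Give the first $m-1$ coordinates of $\theta$ independent priors from (F1), with half-width $N$ and center $N^2y$. Let the last coordinate be a fixed number $b$.

For $b=0$ and large $N$, the prior is supported on $\mathcal F_{\{1\}}$, and its distance from the other constraint hyperplanes tends to infinity. So $\rho(\theta,\Pi)\le m-\frac12+o(1)$ uniformly on its support.

Average $\delta_m$ over the marginal law of $X_1,\dots,X_{m-1}$ to obtain an estimator $T(X_m)$. By (F1) and Jensen's inequality,
$$\mathbb E_0T^2\le\tfrac12+o(1),\qquad\sup_b\mathbb E_b(T-b)^2\le1+t+o(1).$$
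As in Hodges and Lehmann (1951), the information inequality gives $A^2+(1+A')^2\le1+t+o(1)$ for the bias $A(b)$ of $T$. A bounded smooth function has points where its absolute value is arbitrarily close to the supremum and its derivative is arbitrarily close to zero. Hence $\sup A^2\le t+o(1)$.

On the other hand, by Cauchy–Schwarz,
$$1-\sup|A|\le\tfrac12(\mathbb E_1T-\mathbb E_{-1}T)=e^{-1/2}\,\mathbb E_0[T\sinh X_m]\le\sqrt{\big(\tfrac12+o(1)\big)\sinh1}.$$
Letting $N\to\infty$ gives $t\ge\big(1-\sqrt{\sinh(1)/2}\big)^2>1/20$. ∎

### A.5 Proof of Theorem 2: the lower bound

Let $\delta$ satisfy the constraint in (1) and have risk at most $m+t<\infty$. Take a flat piece as in (2). We show that $t\ge(2-\varepsilon)\log(L/w)-K$. Since $t\ge-m$, we may assume that $L/w$ is large. Dilate the piece so that $w=1/L$. Choose coordinates with origin $o$ and $V=\mathbb R^i\times\{0\}$, where $i<m$. Subscripts $\parallel$ and $\perp$ denote components along and across $V$.

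Let $\theta\in V$ with $|\theta|\le L/4$, and put $Z=X-\theta$ and $y=\Pi X$. Both $|y-\theta|$ and $|v(X)|$ are at most $|Z|$. If $|Z|\le L/4$, then $|y|\le L/2$, so $|y_\perp|\le w$. When $v_\parallel\ne0$, apply the projection inequality $v'(z-y)\le0$ to
$$z=y_\parallel+\tfrac L2\,v_\parallel/|v_\parallel|\in C.$$
This gives $|v_\parallel|\le2|Z|/L^2$. The loss of $\Pi$ is then at most $(|Z_\parallel|+2|Z|/L^2)^2+L^{-2}$. If $|Z|>L/4$, the loss is at most $|Z|^2\le16|Z|^4/L^2$. Thus
$$\rho(\theta,\Pi)\le i+K/L^2.\tag{A.8}$$

Give the coordinates of $\theta_\parallel$ independent priors from (F1) with $l=L/(4\sqrt m)$. Set $\theta_m=b$ and all remaining coordinates to zero. Let $P_b$ be the marginal law of $X$. By (A.8), (F1) and the assumptions on $\delta$,
$$\mathbb E_{P_0}\delta_m^2\le\eta:=K/L^2,\qquad\mathbb E_{P_b}(\delta_m-b)^2\le m+t.$$

Fix $s>0$ and take $b=\sqrt{2\log(1/\eta)}-s$, which is positive for large $L$. On the event $A=\{X_m\le b+s\}$,
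$$dP_b/dP_0=e^{bX_m-b^2/2}\le e^{(b+s)^2/2}=1/\eta.$$
So $\mathbb E_{P_b}[\delta_m^2\mathbf 1_A]\le1$, while $P_b(A)=\Phi(s)$. The triangle inequality gives
$$\sqrt{m+t}\ge b\sqrt{\Phi(s)}-1.$$
Choose $s$ with $2\Phi(s)>2-\varepsilon$. Since $b^2\sim2\log L^2$ and $L^2=L/w$, we get $t\ge(2-\varepsilon)\log(L/w)-K$. Now take the supremum over flat pieces. ∎

### A.6 Proof of Theorem 2: the upper bound

Assume $\chi<\infty$. We show that $\Pi$ is quantitatively far from every Bayes rule for a prior on $C$. Duality turns this into a risk improvement, which then pays for a threshold.

Let $\nu$ be a finitely supported prior on $C$, with marginal density $f_\nu$ and posterior mean $\delta_\nu(x)=x+\nabla\log f_\nu(x)$. Set $g=f_\nu^{1/2}e^{d^2/4}$. Since $\nabla d^2=2v$,
$$\nabla g=\tfrac12\,g\,(\delta_\nu-\Pi).\tag{A.9}$$
Define $\sigma\in(0,1)$ by $2/(1-\sigma)=2+\varepsilon$, and put $b=130m^3$ and $r_0=2(b+1)/\sigma+2$.

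**Lemma 3.** *Let $|n|=1$ and $0<w\le1$. If $y_0\pm wn\in C$ and $d(y_0+bn)\ge3$, then*
$$\int_{B(y_0,r_0)}g^2\le Kw^{-2-\varepsilon}\int_{B(y_0,r_0)}|\nabla g|^2.$$

*Proof.* We use only the convexity of $C$, so we may translate $y_0$ to the origin. The affine function $\ell_x(\theta)=v(x)'(\Pi x-\theta)$ is nonnegative on $C$. Evaluating it at $\pm wn$ shows that $\ell_x(0)\ge w|n'v(x)|$.

Let $U$ and $\tilde U$ be independent and uniform on $B_0=B(0,b+1)$. Since $\mathbb E\,\Pi\tilde U=-\mathbb Ev(\tilde U)$,
$$\mathbb E\,\ell_U(\Pi\tilde U)=\mathbb E\,\ell_U(0)+|\mathbb Ev(U)|^2\ge w\,\mathbb E|n'v(U)|\ge cw.\tag{A.10}$$
The last inequality holds because, for $z\perp n$ with $|z|\le1$,
$$\int_0^bn'v(z+sn)\,ds=\tfrac12\big(d(z+bn)^2-d(z)^2\big)\ge\tfrac32.$$

Multiply $\nu$ by a constant so that $g$ has average 1 on $B=B(0,r_0)$. Put $\eta^2=\int_B|\nabla g|^2$. By (F3), $\|g-1\|_{L^2(B)}\le K\eta$, and so $\int_Bg^2\le K(1+\eta^2)$. The lemma follows if $\eta\ge1$. If $\eta<1$, it suffices to prove $w\le K\eta^{1-\sigma}$.

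The function
$$M(x)=f_\nu(x)e^{|x|^2/2}=\int e^{x'\theta}\varphi(\theta)\,d\nu(\theta)$$
is positive and convex, and $\delta_\nu=\nabla M/M$. On $B$ we have $g^2\le M\le Kg^2$. So $\int_BM\le K$, and convexity gives $M+|\nabla M|\le K$ on $B(0,r_0-2)$. Let $\Delta=M|\delta_\nu-\Pi|$. By (A.9) and Cauchy–Schwarz, $\mathbb E\Delta(U)\le K\eta$.

For $x\in B_0$, define
$$A_x(y)=\int\ell_x(\theta)\,e^{y'\theta}\varphi(\theta)\,d\nu(\theta)=M(y)\,\ell_x(\delta_\nu(y)).$$
Then $A_x(x)\le K\Delta(x)$, and $A_x\le K$ on $B(0,r_0-2)$. Every $y\in B_0$ can be written as $(1-\sigma)x+\sigma y^*$ with $|y^*|\le r_0-2$. Because $\ell_x\ge0$ on the support of $\nu$, Hölder's inequality gives $A_x(y)\le K\Delta(x)^{1-\sigma}$. Consequently
$$g(y)^2\,\ell_x(\Pi y)\le M(y)\,\ell_x(\Pi y)\le K\Delta(x)^{1-\sigma}+K\Delta(y).$$

Take expectations at $(x,y)=(U,\tilde U)$. The function $\ell_x(\Pi y)$ is bounded by $K$ on $B_0^2$, and $\mathbb E|g(\tilde U)^2-1|\le K\eta$. With Jensen's inequality we get $\mathbb E\,\ell_U(\Pi\tilde U)\le K\eta^{1-\sigma}$. Comparison with (A.10) finishes the proof. ∎

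**Lemma 4.** *Let $T=\{x:\operatorname{dist}(x,\partial C)\le1\}$. Then*
$$\int_Tg^2\le K\chi^{1+\varepsilon/2}\int_{\{d\le r_0\}}|\nabla g|^2.$$

*Proof.* Put $c_*=1/(8m^2)$ and $L=\sqrt\chi/c_*$. For $x_0\in\partial C$, let
$$Q=C\cap B(x_0,L),\qquad Q_2=C\cap B(x_0,2L),\qquad\mathcal D=Q_2+B(0,r_0).$$
It suffices to prove
$$\int_{T\cap B(x_0,L-1)}g^2\le KL^{2+\varepsilon}\int_{\mathcal D}|\nabla g|^2.\tag{A.11}$$
Indeed, as $x_0$ ranges over a maximal $L/2$-separated subset of $\partial C$, the sets on the left cover $T$ and the sets $\mathcal D$ have bounded overlap.

By (F2), choose coordinates in which $E\subset Q\subset mE$, where $E$ is centered and has semiaxes $s_1\ge\dots\ge s_m>0$ along the coordinate axes. As $Q$ contains a segment of length $L$, we have $L/(2m)\le s_1\le L$. As $Q_2\subset2Q-x_0$,
$$|y_i|\le3ms_i\qquad\text{for all }y\in Q_2\text{ and all }i.\tag{A.12}$$

*Case 1: $s_m>c_*L$.* Let $y\in Q\cap\partial C$ and $y_0=(1-\frac1{2L})y$. Then $|y-y_0|\le1$, and $B(y_0,c_*/2)\subset Q$ by convexity. If $n$ is an outward unit normal to $C$ at $y$, then $d(y_0+bn)\ge b-1$. So Lemma 3 applies with $w=c_*/2$. Summing over a maximal 1-separated set of such points $y$ gives (A.11).

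*Case 2: $s_m\le c_*L$.* We first find an index $j\ge2$ with
$$s_{j-1}\ge1,\qquad c/L\le s_j\le c_*L,\qquad s_i\le1\quad(i>j).\tag{A.13}$$
Note that $s_1>c_*L\ge1$. Let $i_0$ be the last index with $s_{i_0}\ge1$. If $s_{i_0}\le c_*L$, take $j=i_0$.

Otherwise $i_0<m$, and we take $j=i_0+1$. By (A.12), the span of the first $i_0$ axes satisfies (2) with $o=0$, radius $s_{i_0}$ and thickness $3m^{3/2}s_j$. The definition of $\chi$ gives $s_j\ge cL/\chi\ge c/L$. This proves (A.13).

Write points as $(\xi,y_j,\zeta)$ with $\xi\in\mathbb R^{j-1}$, and let $E'$ be the projection of $E$ on the first block. For $\xi\in E'$, the slice of $C$ over $\xi$ contains $(\xi,0,0)\in Q$. By (A.12), its points in $Q_2$ are within $3m^{3/2}s_j<L/2$ of $(\xi,0,0)$. By convexity, the whole slice lies in $Q_2$.

Let $H(\xi)$ be the maximum of $y_j$ on the slice, attained at $y^*(\xi)$. Then $H$ is concave, $0\le H\le3ms_j$ on $E'$, and $H\ge s_j/2$ on $\frac12E'$. For $\xi\in\frac12E'$ we have $B(\xi,s_{j-1}/2)\subset E'$. So $H$ has a supergradient $\mathsf p$ at $\xi$ with $|\mathsf p|\le6m$. The inequality
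$$\tilde y_j\le H(\xi)+\mathsf p'(\tilde\xi-\xi)\tag{A.14}$$
holds for points $(\tilde\xi,\tilde y_j,\tilde\zeta)\in C$ near $y^*(\xi)$, with equality at $y^*(\xi)$. By convexity it holds on all of $C$.

Let $n$ be the unit vector from $(\xi,0,0)$ towards $y^*(\xi)$. Its first block is zero, and $n_j\ge1/(6m^{3/2})$. Put $w=\min(1,s_j/4)$ and $y_0(\xi)=y^*(\xi)-wn$. Then $y_0\pm wn\in C$, and (A.14) gives
$$d(y_0+bn)\ge(b-1)n_j/(7m)\ge3.$$
Thus Lemma 3 applies at $y_0(\xi)$ for every $\xi\in\frac12E'$.

Define
$$\mathcal S_1=\{(\xi,y_j,\zeta):\xi\in\tfrac12E',\ 0\le y_j\le H(\xi)+1,\ |\zeta|\le1\},$$
and let $\mathcal S_0$ be the part of $\mathcal S_1$ where $y_j\ge H(\xi)$. The last block of $y^*(\xi)$ has norm at most $3m^{3/2}$. Hence $\mathcal S_1\subset\mathcal D$, and each point of $\mathcal S_0$ is within $r_0-1$ of some $y_0(\xi)$. Summing Lemma 3 over a maximal 1-separated set of these centers gives
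$$\int_{\mathcal S_0}g^2\le Kw^{-2-\varepsilon}\int_{\mathcal D}|\nabla g|^2.$$

Along each line in direction $j$, with $N=H(\xi)+1$, use the elementary bound
$$\int_0^Ng^2\le2N\int_{N-1}^Ng^2+2N^2\int_0^N(\partial_jg)^2.$$
If $s_j\le4$, then $N\le K$ and $w\ge c/L$. Otherwise $N\le KL$ and $w=1$. In both cases,
$$\int_{\mathcal S_1}g^2\le KL^{2+\varepsilon}\int_{\mathcal D}|\nabla g|^2.$$

Finally, (A.12) and (A.13) give $\operatorname{vol}\mathcal S_1\ge c\prod_i(1+s_i)\ge c\operatorname{vol}\mathcal D$. The set $\mathcal D$ is convex with diameter at most $KL$. So (F3) yields
$$\int_{\mathcal D}g^2\le K\int_{\mathcal S_1}g^2+KL^2\int_{\mathcal D}|\nabla g|^2.$$
Since $T\cap B(x_0,L-1)\subset\mathcal D$, this proves (A.11). ∎

**From priors to a single estimator.** Put $\eta=c\chi^{-1-\varepsilon/2}$, with $c$ sufficiently small. For $\gamma\in L^2(P_{\theta=0})$ vanishing outside $\{d\le r_0\}$, define
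$$\Psi_\theta(\gamma)=\rho(\theta,\Pi+\gamma)-\rho(\theta,\Pi)+\eta P_\theta(X\in T).$$
Take $\gamma_\nu=(\delta_\nu-\Pi)\mathbf 1\{d\le r_0\}$. By (A.9), Lemma 4 and $f_\nu\le g^2$,
$$\int\Psi_\theta(\gamma_\nu)\,d\nu=-4\int_{\{d\le r_0\}}|\nabla g|^2e^{-d^2/2}+\eta\int_Tf_\nu\le0.\tag{A.15}$$

Each $\Psi_\theta$ is convex in $\gamma$. Given finitely many points of $C$ and $\varepsilon'>0$, some $\gamma$ has $\Psi_\theta(\gamma)<\varepsilon'$ at all of them. Otherwise the separating hyperplane theorem would give a prior on those points that contradicts (A.15).

By Fatou's lemma, each $\Psi_\theta$ is lower semicontinuous, and by convexity it is weakly so. The set $\{\Psi_0\le1\}$ is bounded, hence weakly compact. The finite intersection property now gives a single $\gamma$ with
$$\rho(\theta,\Pi+\gamma)\le\rho(\theta,\Pi)-\eta P_\theta(X\in T)\qquad\text{for all }\theta\in C.\tag{A.16}$$

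On $C$ we have $\rho(\theta,\Pi)\le m$, so $\mathbb E_\theta|\gamma|^2\le4m$ there. Any unit ball that meets $\{d\le r_0\}$ lies within $r_0+2$ of a point of $C$. The integral of $|\gamma|^2$ over every unit ball is therefore at most $K$. Hence $\mathbb E_\theta|\gamma|^2\le K$ for all $\theta\in\mathbb R^m$.

**Adding the threshold.** For $s\ge r_0$, let
$$\delta=\Pi+\gamma+(1-s/d)_+v.$$
Then $|\delta(X)-X|\le s+|\gamma(X)|$, so $\sup_\theta\rho(\theta,\delta)\le(s+K)^2$.

Let $\theta\in C$, $Z=X-\theta$ and $a=\operatorname{dist}(\theta,\partial C)$. The estimators $\delta$ and $\Pi+\gamma$ differ only when $d(X)>s$. In that event $|Z|>s+a$, and $\delta(X)$ lies between $\Pi X$ and $X$, so its loss is at most $|Z|^2$. The added risk is at most
$$\mathbb E\big[|Z|^2\mathbf 1\{|Z|>s+a\}\big]\le K(s+a)^me^{-(s+a)^2/2}\le Ke^{-(s-1)^2/2}e^{-(a+1)^2/2},$$
where we used $(s-1)(a+1)\ge(s+a)/2$.

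The set $T$ contains the unit ball around the boundary point nearest to $\theta$, so $P_\theta(X\in T)\ge ce^{-(a+1)^2/2}$. By (A.16), the choice $s=r_0+\sqrt{2\log(K/\eta)}$ gives $\rho(\theta,\delta)\le\rho(\theta,\Pi)$ on $C$. Therefore
$$\Gamma(C)\le\Big(\sqrt{(2+\varepsilon)\log\chi}+K\Big)^2.$$
Applying this bound with $\varepsilon/2$ in place of $\varepsilon$ completes the proof. ∎

### A.7 Proof of Corollary 1

The upper bound follows from Theorem 2 and (3). For the lower bound, take
$$C=\{\theta:|\theta_2|\le\kappa^{-1/2}\theta_1,\ \theta_3\ge0,\dots,\theta_p\ge0\}.$$
The extreme eigenvalues of $G$ are $2\kappa/(1+\kappa)$ and $2/(1+\kappa)$, so its condition number is $\kappa$. Condition (2) holds with $V=\{\theta_2=0\}$, $o=(1,0,1,\dots,1)$, $L=1$ and $w=2\kappa^{-1/2}$. Thus $\chi\ge\sqrt\kappa/2$, and Theorem 2 gives $\Gamma(C)\ge(1-o(1))\log\kappa$. ∎
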